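# The greedy algorithm on 0/1-polytopes can take almost quadratically many steps

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to a subpolynomial factor, the worst-case number of edges that the greatest-improvement rule and each $\ell_p$ steepest-edge rule traverse when minimizing a linear function over a 0/1-polytope. The number of facets is not restricted. Suppose that the polytope lies in $\mathbb R^n$, its vertices have at most $m\le n$ nonzero components, and the objective has integer coefficients of absolute value at most $2^L$. Then this number is $m^{1-o(1)}\min\{n,L\}$. In particular, these rules can take $n^{2-o(1)}$ steps, although a monotone path of at most $n$ edges always exists. We also improve the upper bound for the greatest-improvement rule from $O(mn\log m)$ to $O(mn(\log\log m)^2/\log m)$. Both results come from a connection with locally decodable codes.

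**Keywords** Greedy algorithm · Binary optimization · Simplex method · Exact neighborhoods · Locally decodable codes

## 1 Introduction and statement of the main result

The subject of this paper is the problem

$$\min\{c^Tx : x\in S\},\tag{1.1}$$

where $S\subseteq\{0,1\}^n$ and $\|x\|_1\le m$ for all $x\in S$. Let $P$ be the convex hull of $S$. Two points of $S$ are *adjacent* if they are joined by an edge of $P$. Logarithms are binary.

A system of neighborhoods $N(x)\subseteq S$, with $x\in N(x)$, is *exact* if every local minimum of every linear function is a global minimum. The basic example is the *edge neighborhood*, which consists of $x$ and the vertices adjacent to it.

Fix $p\in[1,\infty]$. At a nonoptimal point $x$, the *$p$-rule* moves to a point $y\in N(x)\setminus\{x\}$ that maximizes

$$\frac{c^T(x-y)}{\|x-y\|_p}.\tag{1.2}$$

We call the numerator the *gain* of the step and (1.2) its *score*. For $p=\infty$ the denominator is 1, and the rule is the *greedy algorithm*. With the edge neighborhood, the cases $p=\infty$ and $p=2$ are the greatest-improvement and steepest-edge rules of the simplex method, with only moves between distinct vertices counted. The case $p=1$ is maximum-ratio augmentation.

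On general polytopes, the greatest-improvement and steepest-edge rules take exponentially many steps [11, 12]. Black [2] recently showed that already for lattice polytopes in $[0,3]^n$ all monotone paths to the optimum can be exponentially long.

The binary case is different. Schulz et al. [20] reduced (1.1) to polynomially many augmentations. Chubanov [4] extended this reduction to arbitrary objective functions by a scaling algorithm. From it he deduced that the greedy algorithm with any exact neighborhood solves (1.1) in $O(mn\log m)$ steps, whatever the size of $c$. Related strongly polynomial bounds are due to Kitahara and Mizuno [14], De Loera et al. [5] and Black et al. [3].

Chubanov's bound is a product of two estimates. The optimality gap is halved within $O(m)$ steps, and only $O(n\log m)$ of its orders of magnitude matter. It is not evident that both estimates can be approached in the same run. Monotone paths of length at most $n$ always exist [17], and certain shadow rules find them [3]. The lower bounds known to us for the $p$-rules in problem (1.1) are linear in $n$. For example, the worst-case instances of Deza et al. [6] for maximum-ratio geometric scaling have at most $n$ augmenting steps.

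Our main result is that the product gives the right answer up to a subpolynomial factor.

**Theorem 1.1** *Fix $p\in[1,\infty]$. Let $m$ be sufficiently large in terms of $p$, and let $n\ge m$ and $L\ge1$. Consider the instances of (1.1) with $c\in\mathbb Z^n$ and $\|c\|_\infty\le2^L$.*

*(i) With any exact neighborhood, the $p$-rule takes $O(m\min\{n,L\})$ steps. The constant depends only on $p$.*

*(ii) There are an instance and a starting vertex for which the $p$-rule with the edge neighborhood takes at least*

$$m\min\{n,L\}\cdot2^{-O\left((\log m)^{2/3}(\log\log m)^{1/3}\right)}\tag{1.3}$$

*steps, however ties are broken.*

Taking $m=n=L$ gives runs of $n^{2-o(1)}$ steps. The polytopes in (ii) are specified by their vertices, and we do not bound their numbers of facets. The estimate $O(mL)$ in (i) is standard; compare [4, 15, 19].

For the greedy algorithm, the last factor in (1.3) cannot be replaced by a constant. Theorem 2.1 shows that this algorithm always stops within $O(mn(\log\log m)^2/\log m)$ steps. If adjacent vertices differ in at most $\kappa_0\ge2$ components, it stops within $O(nm^{1-1/\kappa_0})$ steps.

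One observation underlies both directions. A greedy step is slow only if there are many sparse vectors with disjoint supports whose costs have about the same magnitude. In a long run this must happen at many different magnitudes. The vector $c$ then resembles a codeword of a *locally decodable code*, in which every message symbol can be recovered from each of many disjoint small sets of positions.

In Section 2 we limit such vectors by the sampling argument of Katz and Trevisan [13]. In Section 3 we construct a code of almost linear length that decodes over the integers, as is needed for costs. Sections 4 and 5 turn this code into polytopes.

## 2 Upper bounds

In this section $c$ is any real vector and $N$ is any exact neighborhood. Put $\theta=1/p$. Then $\|d\|_p=\|d\|_1^\theta$ for every nonzero $d\in\{0,\pm1\}^n$.

**Observation 2.1** *The set $N(x)$ contains every vertex adjacent to $x$. For any other point $y\in S$ we can write $x-y=\sum_i\lambda_id_i$, where $\lambda_i>0$ and each $x-d_i$ is adjacent to $x$. In such a representation,*

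$$\sum_i\lambda_i\|d_i\|_1=\|x-y\|_1\le2m,\tag{2.1}$$

*and the $d_i$ that are nonzero in any given component have total weight at most 1.*

*Proof* If $z$ is adjacent to $x$, then for some linear function $z$ is the only point better than $x$. Exactness gives $z\in N(x)$. The representation exists because the edges at $x$ generate the cone of feasible directions. In any fixed component, the nonzero entries of the vectors $x-z$, $z\in S$, all have the same sign. Hence nothing cancels, and the remaining statements follow. □

At a nonoptimal point $x$, let $\Gamma$ be the optimality gap and $\nu$ the score of the chosen step. Applying Observation 2.1 with an optimal $y$, we obtain

$$\Gamma=\sum_i\lambda_ic^Td_i,\qquad c^Td_i\le\nu\|d_i\|_1^\theta,\qquad\Gamma\le2m\nu.\tag{2.2}$$

The gain of the chosen step is at least $\nu$.

The next lemma is a form of a lemma of Goemans; see Radzik [18]. It is close in spirit to the preprocessing of Frank and Tardos [10].

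**Lemma 2.1** *Let $\sigma\ge2$ be an integer. Let $y_1,\dots,y_\ell\in\mathbb Z^n$ satisfy $\|y_i\|_1\le\sigma$ and $c^Ty_i>0$ for all $i$, and $c^Ty_i\ge\sigma\,c^Ty_{i+1}$ for $i<\ell$. Then $\ell\le5n$.*

*Proof* The system

$$z^T(y_i-\sigma y_{i+1})\ge0\quad(i<\ell),\qquad z^Ty_\ell\ge1$$

is satisfied by a multiple of $c$. Therefore it has a solution $z$ obtained by solving a nonsingular square subsystem of equations and setting the other variables to zero.

Each row, together with its right-hand side, has $\ell_1$-norm at most $\sigma^2+\sigma+1\le\sigma^3$. Cramer's rule gives $\|z\|_\infty\le\sigma^{3n}$. Thus $\sigma^{\ell-1}\le z^Ty_1\le\sigma^{3n+1}$, and $\ell\le3n+2\le5n$. □

Let $\sigma\ge2$ be a power of two, and let $\kappa\le\sigma$ and $\tau$ be positive integers. Call an integer $l$ *$(\sigma,\kappa,\tau)$-rich* if there are $\tau$ vectors $d\in\{0,\pm1\}^n$ with pairwise disjoint supports such that

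$$\|d\|_1\le\kappa,\qquad2^l\le c^Td\le2\sigma\cdot2^l.$$

**Lemma 2.2** *At most $30\,n\,\tau^{-1/\kappa}\log\sigma$ integers are $(\sigma,\kappa,\tau)$-rich.*

*Proof* Consider the rich integers in one residue class modulo $2\log\sigma+1$. Vectors belonging to two different integers of this class have costs that differ by a factor of at least $\sigma$.

Select each coordinate independently with probability $\tau^{-1/\kappa}$. Say that a rich integer survives if the entire support of one of its $\tau$ vectors is selected. The supports are disjoint, so this happens with probability at least $1-(1-1/\tau)^\tau\ge1/2$.

Apply Lemma 2.1 in the space of the selected coordinates. It shows that the number of survivors in the class is at most five times the number of selected coordinates. Taking expectations, the class contains at most $10n\tau^{-1/\kappa}$ rich integers. There are at most $3\log\sigma$ classes. □

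**Theorem 2.1** *Let $m\ge4$, and let the neighborhood be exact.*

*(i) For fixed $p\in(1,\infty]$, the number of steps of the $p$-rule is*

$$O\left(mn\,\frac{(\log\log m)^{2-1/p}}{(\log m)^{1-1/p}}\right).$$

*(ii) If adjacent vertices differ in at most $\kappa_0$ components, where $\kappa_0\ge2$, then the greedy algorithm takes $O(nm^{1-1/\kappa_0})$ steps.*

*Proof* Define the *level* of a step as the integer $l$ with $2^l\le\Gamma/(8m)<2^{l+1}$. Define its *type* as the least power of two $\sigma$ with

$$\nu\le\sigma^{1-\theta}\,\Gamma/(8m).$$

By (2.2), $\sigma\ge4$. By the minimality of $\sigma$, a step of type $\sigma$ and level $l$ gains more than $\sigma^{1-\theta}2^{l-1}$. All steps of level $l$ together gain less than $16m\,2^l$. Hence each level has at most $32m\sigma^{\theta-1}$ steps of type $\sigma$.

Now consider the sum for $\Gamma$ in (2.2) at such a step. By (2.1), the terms with $\|d_i\|_1>\sigma$ contribute at most $2m\nu\sigma^{\theta-1}\le\Gamma/4$. The other terms with $c^Td_i<\Gamma/(8m)$ also contribute at most $\Gamma/4$. The remaining vectors contribute at least $\Gamma/2$ and satisfy

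$$\Gamma/(8m)\le c^Td_i\le\nu\sigma^\theta\le\sigma\Gamma/(8m).$$

Their total weight is therefore at least $4m/\sigma$.

Their supports have size at most $\kappa$, where $\kappa=\sigma$ in case (i) and $\kappa=\min\{\sigma,\kappa_0\}$ in case (ii). Take a maximal subfamily with disjoint supports. Every remaining vector meets one of these supports, and each coordinate carries weight at most 1. So the subfamily has at least $\tau=\lceil4m/(\sigma\kappa)\rceil$ members, and $l$ is $(\sigma,\kappa,\tau)$-rich.

By Lemma 2.2, the total number of steps is

$$O\Big(mn\sum_{\sigma=4,8,16,\dots}\sigma^{\theta-1}\,\tau^{-1/\kappa}\log\sigma\Big).\tag{2.3}$$

In case (i), $\tau^{-1/\kappa}\le\min\{1,2m^{-1/\sigma}\}$. Put $\sigma_0=\log m/\log\log m$. The terms with $\sigma\le\sigma_0$ sum to $O(1/\log m)$. The other terms sum to $O(\sigma_0^{\theta-1}\log\log m)$. This proves (i).

In case (ii), $\theta=0$ and $\tau^{-1/\kappa}\le\tau^{-1/\kappa_0}\le2(\sigma/m)^{1/\kappa_0}$. Since $\kappa_0\ge2$, the sum in (2.3) is $O(m^{-1/\kappa_0})$. □

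**Theorem 2.2** *With an exact neighborhood, the 1-rule takes $O(mn)$ steps. If $c\in\mathbb Z^n$ and $\|c\|_\infty\le2^L$ with $L\ge1$, then every $p$-rule takes $O(mL)$ steps.*

*Proof* For the first statement we keep a scaling parameter $\delta$, as in [4, 19]. Initially $\delta$ is a power of two that is at least the first score. Before each step, halve $\delta$ until $\nu>\delta$.

At the first step made with a given $\delta$ we have $\nu\le2\delta$, so $\Gamma\le4m\delta$. Every step made with this $\delta$ has its gain in $(\sigma\delta/2,\sigma\delta]$ for some power of two $\sigma\ge2$. For each $\sigma$ there are at most $8m/\sigma$ such steps. Such a step changes fewer than $\sigma$ components, so $\log\delta$ is $(\sigma,\sigma,1)$-rich. By Lemma 2.2, the number of steps is at most $\sum_\sigma240\,mn(\log\sigma)/\sigma=O(mn)$.

For the second statement, the initial gap is at most $2m\,2^L$. By (2.2), each step multiplies the gap by at most $1-1/(2m)$. After $O(mL)$ steps the gap is at most $2m$, and each further step gains at least 1. □

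These two theorems prove Theorem 1.1(i).

## 3 Cost vectors from a locally decodable code

Let $k\ge5$ be an integer, and put $r=k^2$ and $E=r^r$.

The construction combines Behrend's choice of lattice points on a sphere [1] with the decoding scheme of matching vector codes [8, 9, 21]. Matching vectors separate a point from all others by a single inner product. For points on a sphere, this needs a modulus of about the square of the radius and leads to a code of roughly quadratic length; compare [22]. We use $k$ spheres and $k$ inner products with short vectors, which keeps the modulus close to the radius.

**Lemma 3.1** *There is a set $A\subset\mathbb Z^r$ of size $E^{k-4}$, with vectors $\eta_0(\alpha),\dots,\eta_{k-1}(\alpha)\in\mathbb Z^r$ for each $\alpha\in A$, that has the following property. For all distinct $\alpha,\beta\in A$ there is an index $i$ with*

$$0<\eta_i(\alpha)^T(\alpha-\beta)<r^{k+4}.$$

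*Proof* Consider the vectors $\alpha=\sum_{l=0}^{k-1}r^l\alpha_l$ with digits $\alpha_l\in\{0,\dots,r-2\}^r$. Their number is $(r-1)^{rk}\ge4^{-k}E^k\ge E^{k-1}$.

Put $\alpha^{(i)}=\sum_{l\le i}r^l\alpha_l$. Each of the $k$ integers $\|\alpha^{(i)}\|_2^2$ lies in $[0,r^{2k+1})$. Thus their list takes at most $r^{k(2k+1)}\le E^3$ values. Let $A$ consist of $E^{k-4}$ vectors with the same list.

Let $\eta_i(\alpha)$ be $r^{2-i}\alpha^{(i)}$ with every component rounded to a nearest integer. Its components lie in $[0,r^3]$, and the rounding error has Euclidean norm at most $k/2$.

Take distinct $\alpha,\beta\in A$, and let $i$ be the largest index with $\alpha_i\ne\beta_i$. Then $v=\alpha-\beta$ equals $\alpha^{(i)}-\beta^{(i)}$, and

$$\|v\|_2\ge\|v\|_\infty\ge r^i-(r-2)\frac{r^i-1}{r-1}>r^{i-1}.$$

The vectors $\alpha^{(i)}$ and $\beta^{(i)}$ have equal norms, so $v^T\alpha^{(i)}=\|v\|_2^2/2$. Consequently

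$$\eta_i(\alpha)^Tv\ \ge\ \tfrac12r^{2-i}\|v\|_2^2-\tfrac k2\|v\|_2\ >\ \tfrac12(r-k)\|v\|_2\ >\ 0.$$

Finally, $\eta_i(\alpha)^Tv<r\cdot r^3\cdot r^k$. □

From now on we identify sets with their characteristic vectors, and write $u(d)=\sum_{\omega\in d}u_\omega$.

**Lemma 3.2** *Let $T=E^{k-4}$. There exist:*

- *positive integers $t\ge E^k$, $q\le E^2$ and $Q\le q^2$;*
- *a set $\Omega$ with $tq\le|\Omega|\le E^{k+6}$;*
- *families $\mathcal P_1,\dots,\mathcal P_T$, each consisting of $t$ pairwise disjoint $q$-element subsets of $\Omega$;*
- *vectors $u_1,\dots,u_T\in\mathbb Z^\Omega$ with $\|u_j\|_\infty\le q$,*

*such that the following hold for all $d\in\mathcal P_j$ and $i\ne j$:*

*(i) $u_j(d)=Q$ and $u_i(d)=0$;*

*(ii) $d$ is not contained in the union of $\mathcal P_i$.*

*Proof* Choose a prime $M$ with $r^{k+4}<M\le r^{k+5}$. Put

$$\Omega=\mathbb F_M^r\times\mathbb F_M,\qquad q=M^k,\qquad t=M^{r-k},\qquad Q=q(M-1).$$

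The stated size bounds follow from $r=k^2$ and $k\ge5$.

We index the families by $\alpha\in A$. Let $H_\alpha\subseteq\mathbb F_M^r$ be a $k$-dimensional subspace containing the residues of all $\eta_i(\alpha)$. Let

$$G_\alpha=\{(z,\alpha^Tz):z\in\mathbb F_M^r\}.$$

Partition $G_\alpha$ according to the coset of $H_\alpha$ that contains $z$. The $t$ parts form $\mathcal P_\alpha$. Let $u_\alpha$ equal $M-1$ on $G_\alpha$ and $-1$ elsewhere.

Let $d\in\mathcal P_\alpha$. Then $u_\alpha(d)=Q$. For $\beta\ne\alpha$, Lemma 3.1 shows that the linear form $z\mapsto(\alpha-\beta)^Tz$ is not identically zero on $H_\alpha$. It therefore vanishes at exactly $q/M$ points of each coset, which means that $|d\cap G_\beta|=q/M$. This gives (ii), and also $u_\beta(d)=M\cdot q/M-q=0$. □

The map $w\mapsto\sum_jw_ju_j$ is thus a linear code over $\mathbb Q$ of dimension $T$ and length $T^{1+o(1)}$. Summing a codeword over any member of $\mathcal P_j$ returns $Qw_j$.

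We now fix the parameters for the rest of the paper. Given a large $m$, let $k$ be the largest integer with $E^{k+9}\le m$. The logarithm of $E^{k+9}$ is $2k^2(k+9)\log k$, which grows by $O(k^2\log k)$ when $k$ increases by one. Hence

$$t\ \ge\ T\ \ge\ m\cdot2^{-O(k^2\log k)}=m\cdot2^{-O\left((\log m)^{2/3}(\log\log m)^{1/3}\right)}.\tag{3.1}$$

Let $n\ge m$ and $g=\lfloor n/m\rfloor$, and let $J$ be an integer with $1\le J\le gT$. Let $\Omega^*$ be the disjoint union of $g$ copies of $\Omega$, called *blocks*. Number the families consecutively, block by block, and keep $\mathcal P_1,\dots,\mathcal P_J$. Extend each $u_j$ by zeros outside its block. Properties (i) and (ii) of Lemma 3.2 remain true. Put

$$Z=m^5,\qquad W_j=QZ^j.$$

**Lemma 3.3** *There is a vector $\bar c\in\mathbb Z^{\Omega^*}$ with $\|\bar c\|_\infty\le m^{10J}$ such that, for each $j\le J$, the numbers $\bar c(d)$, $d\in\mathcal P_j$, are distinct and lie in $[W_j,2W_j]$.*

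*Proof* Choose $\xi\in\{1,\dots,Tt^2\}^\Omega$ uniformly at random. Two disjoint nonempty sets have the same $\xi$-sum with probability at most $1/(Tt^2)$. There are fewer than $Tt^2$ pairs of sets within the families of Lemma 3.2. So some $\xi$ gives distinct sums within each family.

Use this $\xi$ in every block, and put $\bar c=\xi+\sum_{j\le J}Z^ju_j$. For $d\in\mathcal P_j$ we have $\bar c(d)=W_j+\xi(d)$ and $0<\xi(d)\le qTt^2\le m^4\le W_j$. Also $\|\bar c\|_\infty\le m^3+2mZ^J\le m^{10J}$. □

## 4 Lower bound for the greedy algorithm and steepest edges

**Theorem 4.1** *Let $p\in(1,\infty]$, let $m$ be sufficiently large in terms of $p$, and let $n$, $J$ and $t$ be as in Section 3. There is an instance of (1.1), with $c\in\mathbb Z^n$ and $\|c\|_\infty\le m^{10J}$, on which the $p$-rule with the edge neighborhood takes at least $Jt/10$ steps from a suitable vertex. Every step of this run is uniquely determined.*

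The run passes through phases $J,J-1,\dots,1$. In phase $j$ it removes members of $\mathcal P_j$ one at a time, and then jumps to the start of phase $j-1$. The main task is to exclude all other edges into later phases. We do this by adding vertices that decompose the unwanted edges. These vertices could in turn offer shortcuts from earlier phases, so we build the instance from the end of the run backwards.

*Proof* **Coordinates and pieces.** Put $h=\lfloor t/10\rfloor$ and $K=200q$. The coordinates are the elements of

$$\Omega^*\times\{1,\dots,K\}\times\{0,1\},$$

together with *anchors* $a_0,\dots,a_J$. Their number is at most $g(400q|\Omega|+T+1)\le gE^{k+9}\le n$. Any further coordinates are zero throughout. A coordinate $(\omega,\cdot,\cdot)$ has cost $\bar c_\omega$, and $a_0$ has cost 0. The costs of the other anchors are set below.

For each $j$ we will choose a map $\pi_j:\Omega^*\to\{1,\dots,K\}$. The *ordinary pieces* of phase $j$ are the images of the members of $\mathcal P_j$ under

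$$\omega\mapsto(\omega,\ \pi_j(\omega),\ j\bmod2).$$

The singleton $\{a_j\}$ also counts as a piece of phase $j$. A *configuration* is a family of pairwise disjoint pieces. When a configuration is used as a set or a vector, we mean its union.

We construct sets of configurations $\mathcal Y_0\subseteq\dots\subseteq\mathcal Y_J$. Let $S_j$ be the set of vectors given by $\mathcal Y_j$. We maintain two properties.

(I1) Each configuration in $\mathcal Y_j$ has at most $3t$ pieces, all from phases at most $j$.

(I2) From a specified point $e_j\in S_j$, the $p$-rule on the edges of $\operatorname{conv}S_j$ makes $j(h+1)$ uniquely determined steps.

Initially $\mathcal Y_0$ contains only $e_0=\{a_0\}$. For $j\ge1$, the point $e_j$ will be the union of all pieces of phase $j$.

Suppose that $\mathcal Y_{j-1}$ has been constructed. Call its members, and the pieces of phases less than $j$, *old*. Write $e=e_{j-1}$, $a=a_j$ and $W=W_j$.

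**The new configurations.** Let $d_1,\dots,d_t$ be the ordinary pieces of phase $j$ in decreasing order of cost, and let $D$ be their union. Consecutive phases have different parities, so $D\cap e=\emptyset$. We show below that $\pi_j$ can be chosen so that

$$|y\cap D|\le h\qquad\text{for all }y\in\mathcal Y_{j-1}.\tag{4.1}$$

For $0\le s\le h$ put

$$x_s=\{a\}\cup d_{s+1}\cup\dots\cup d_t,$$

and let $e_j=x_0$. Choose the cost of $a$ so that $c(x_h)=hW$. This cost is an integer of absolute value at most $2tW\le m^{10J}$. Moreover,

$$hW=c(x_h)<\dots<c(x_0)\le3hW.\tag{4.2}$$

Every old piece has absolute cost at most $2tW/Z$. Therefore

$$|c(y)|\le6t^2W/Z\le W/(2q)\tag{4.3}$$

for every configuration $y$ of at most $3t$ old pieces.

Call an old piece $f$ *free* if $f\cap D=\emptyset$ and $f\not\subseteq e$. For $y\in\mathcal Y_{j-1}$, let $\bar y$ consist of the pieces of $y$ that are not free. We obtain $\mathcal Y_j$ by adding the following configurations for $0\le s\le h$.

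(A) The configuration $x_s$, the configurations $x_s-d_i$ for $i>s$, and the configurations $x_s+f$ for all free $f$.

(B) For each $y\in\mathcal Y_{j-1}$, the configuration

$$b(s,y)=\bar y+\sum_{i>s,\ d_i\cap y=\emptyset}d_i,$$

except when $s=h$ and the union of $\bar y$ is $e$.

By (4.1), at most $h$ pieces of $y$ meet $D$. At most $t+1$ disjoint pieces fit into $e$. Thus $b(s,y)$ has at most $2t+h+1\le3t$ pieces, and (I1) is preserved.

Each $b(s,y)$ contains at least $t-2h\ge8h$ of the pieces $d_i$. By (4.2) and (4.3),

$$c(b(s,y))\ge7hW>c(x_0).\tag{4.4}$$

**The choice of $\pi_j$.** Choose the values of $\pi_j$ independently and uniformly. For a fixed old $y$, the number $|y\cap D|$ is a sum of independent 0–1 variables. Its mean is at most $|y|/K\le3t/200\le h/6$.

A sum of independent 0–1 variables with mean at most $R/6$ is at least $R$ with probability at most $2^{-R}$ [16, Theorem 4.4]. So (4.1) fails for this $y$ with probability at most $2^{-h}$.

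This event depends only on the *trace* of $y$, by which we mean its ordinary pieces from the block containing $\mathcal P_j$. Before the first phase using this block is constructed, the only trace is the empty one.

The construction of each phase using this block adds at most $(h+1)(1+t+tT)$ traces of type (A). The trace of $b(s,y)$ is determined by $s$ and the trace of $y$, so type (B) adds at most $h+1$ traces for each existing one. Since $T\le t$, each such phase multiplies the number of traces by at most $t^3$.

There are thus at most $t^{3T}$ traces. We have $T\le t/E^4$ and $\log t\le E$, so $t^{3T}<2^h$. By the union bound, a map $\pi_j$ satisfying (4.1) exists.

**The old run is preserved.** By (4.2)–(4.4), every new point costs at least $(h-2)W$, which is more than the cost of any old point. Hence no improving edge leads from an old point to a new one.

No new point is contained in the union of two old points $y,y'$. Indeed, a point of type (A) contains $a$. A point of type (B) has at least $8h$ elements in $D$, whereas $y\cup y'$ has at most $2h$.

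So the face of the polytope defined by $z\subseteq y\cup y'$ does not change when we pass from $S_{j-1}$ to $S_j$. In particular, adjacency between old points does not change. The run from $e$ is therefore the same as before.

It remains to show that the rule follows $x_0,x_1,\dots,x_h,e$.

**Edges that do not exist.** We use the following fact. If $y-x$ is a sum of vectors $z-x$ with $z\in S_j$, and two of these vectors are linearly independent, then $y$ is not adjacent to $x$.

Let $y$ be old. If $b(s,y)$ was added, then

$$y-x_s=\big(b(s,y)-x_s\big)+\sum_{i>s,\ d_i\cap y=\emptyset}(-d_i)+\sum_{f\in y,\ f\text{ free}}f.$$

Every summand leads from $x_s$ to a point of $S_j$, and the first sum has at least two terms. Thus $y$ is not adjacent to $x_s$.

In the excepted case we have $s=h$ and

$$y-x_h=(e-x_h)+\sum_{f\in y,\ f\text{ free}}f.$$

Then $y$ is not adjacent to $x_h$ unless $y=e$.

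Points of type (B) do not improve on $x_s$, by (4.4). Write a point of type (A) as $z=x_{s'}+\mu$, where $\mu$ is $0$, or $-d_i$ with $i>s'$, or a free piece.

- If $s'<s$, then $c(z)\ge c(x_{s'+1})\ge c(x_s)$, so $z$ does not improve on $x_s$.
- If $s'>s$, then $z-x_s=-d_{s+1}-\dots-d_{s'}+\mu$. The nonzero summands have disjoint supports, and each leads from $x_s$ to a point of $S_j$. So $z$ is not adjacent to $x_s$ unless $z=x_{s+1}$.

Consequently, every improving neighbor of $x_s$ is one of the points

$$x_s-d_i\ \ (i>s),\qquad x_s+f\ \ (f\text{ free}),\qquad e\ \ (\text{only if }s=h).\tag{4.5}$$

**Edges that exist.** Let $s<h$, and let $z\in S_j$ satisfy $x_{s+1}\subseteq z\subseteq x_s$. Then $z$ contains $a$, so it has type (A). It contains no free piece, so it equals $x_s$ or $x_{s+1}$. These two points therefore span an edge.

Next consider the face spanned by the points $z\in S_j$ with $z\subseteq x_h\cup e$. We establish two facts about such points.

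First, if $a\in z$, then $z\cap e=\emptyset$. Indeed, $z$ has type (A), and no free piece is contained in $x_h\cup e$. Thus $z\subseteq\{a\}\cup D$.

Second, if $a\notin z$ and $z\supseteq e$, then $z=e$. In this case $z\subseteq D\cup e$. By parity, an old piece contained in $D\cup e$ is contained in $D$ or in $e$. Lemma 3.2(ii) excludes the first possibility. Hence all old pieces of $z$ lie in $e$, which proves the claim when $z$ is old.

If instead $z=b(s,y)$, then the union of $\bar y$ must be $e$. No piece of $y$ then meets $D$, so $z$ contains $d_{s+1},\dots,d_t$. The inclusion $z\subseteq x_h\cup e$ forces $s=h$. This is exactly the case excepted in (B), so the second fact holds.

By these two facts, the linear function

$$z\mapsto|z\cap e|+|e|\,z_a$$

has maximum $|e|$ on the face. The vertices attaining it are $e$ and the vertices containing $a$. They span a pyramid with apex $e$ whose base lies in the hyperplane $z_a=1$. Since $x_h$ is a vertex of the base, it is adjacent to $e$.

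**The choices of the rule.** We compare the scores of the points in (4.5).

The score of $x_s-d_i$ is $c(d_i)/q^\theta$, which lies in $[W/q^\theta,2W/q^\theta]$. It is largest exactly for $i=s+1$. By (4.3), the score of $x_s+f$ is at most $W/(2q)$. So for $s<h$ the rule moves to $x_{s+1}$.

The edge from $x_h$ to $e$ has gain at least $hW/2$ and changes at most $3tq$ components. Its score exceeds $2W/q^\theta$ whenever $h>4(3t)^\theta$. This holds for large $m$, because $\theta<1$. So the rule moves from $x_h$ to $e$, and (I2) is preserved.

Finally, take $S=S_J$. Its points have at most $3tq\le m$ nonzero components. The run from $e_J$ has $J(h+1)\ge Jt/10$ steps. □

## 5 Lower bound for maximum-ratio augmentation

For $p=1$, the long edge that ends a phase in Section 4 would not be chosen. On the other hand, shortcuts can now be excluded by making them long, so no additional vertices are needed.

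**Theorem 5.1** *The statement of Theorem 4.1 also holds for $p=1$. Moreover, the instance can be chosen so that every step of the run goes to the unique maximizer of (1.2) over all of $S\setminus\{x\}$.*

*Proof* We first construct padding vectors. Let $b=\lceil\log T\rceil$. The cube $\{0,1\}^g\times\{0,1\}^b$ contains a simple path $v_0,v_1,\dots$ with at least $gT$ vertices, each having at most $b+2$ ones.

To obtain this path, keep the first part equal to the $i$th unit vector while the second part traverses a Hamiltonian path of $\{0,1\}^b$. Then pass to the next unit vector through the sum of the two unit vectors, and repeat.

For $1\le j\le J$, let $C_j$ be the vector $(v_{\lceil j/2\rceil},v_{\lfloor j/2\rfloor})$ with every component repeated $4tq$ times. Then

$$\|C_j-C_{j-1}\|_1=4tq,\qquad\|C_j-C_i\|_1\ge8tq\quad\text{if }|i-j|\ge2.\tag{5.1}$$

The coordinates of the instance are the padding coordinates, the elements of $\Omega^*\times\{0,1\}$, and anchors $a_1,\dots,a_J$. Padding coordinates have cost 0, and $(\omega,\cdot)$ has cost $-\bar c_\omega$.

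Let $d_{j,1},\dots,d_{j,t}$ be the members of $\mathcal P_j$ in decreasing order of $\bar c$, placed in $\Omega^*\times\{j\bmod2\}$. Let $S$ consist of the points

$$x_{j,s}=\{a_j\}\cup C_j\cup d_{j,1}\cup\dots\cup d_{j,s},\qquad1\le j\le J,\quad0\le s\le t.$$

Choose the cost of $a_j$ so that $c(x_{j,t})=W_j$. Then $W_j\le c(x_{j,s})\le3tW_j$, and $\|c\|_\infty\le m^{10J}$.

The number of coordinates is $8tq(g+b)+2g|\Omega|+J\le gE^{k+7}\le n$. Each point has at most $1+tq+8tq(b+2)\le m$ ones.

The cost decreases strictly along the sequence

$$x_{J,0},\dots,x_{J,t},\ x_{J-1,0},\dots,x_{1,t}.\tag{5.2}$$

We show that, at each point of this sequence, its successor is the unique maximizer of the score.

Let $s<t$. From $x_{j,s}$, the successor has score $|c(d_{j,s+1})|/q\ge W_j/q$. Any later point with the same $j$ has a score that is an average of this number and smaller ones. By (5.1), a point with smaller first index has score less than $3tW_j/(4tq)<W_j/q$.

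Now consider $x_{j,t}$ with $j\ge2$. Its successor is at $\ell_1$-distance $\ell=5tq+2$ and has score at least $(1-3t/Z)W_j/\ell$. This is at least $W_j/(\ell+1)$, because $3t(\ell+1)\le Z$.

The point $x_{j-1,s}$ is at distance $\ell+sq$ from $x_{j,t}$. Points with first index at most $j-2$ are at distance at least $8tq\ge\ell+1$. All gains from $x_{j,t}$ are less than $W_j$. So every point other than the successor has score less than $W_j/(\ell+1)$.

By Observation 2.1, the score of any point for $p=1$ is a weighted average of scores of adjacent vertices. A unique maximizer is therefore adjacent. Hence the 1-rule with the edge neighborhood follows (5.2), which has at least $Jt$ steps. □

*Proof of Theorem 1.1(ii)* Suppose first that $L<10\log m$. Minimize the sum of the components over an $m$-dimensional cube, starting at the all-ones vertex. This takes $m\ge mL/(10\log m)$ steps.

Otherwise, apply Theorem 4.1 or Theorem 5.1 with

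$$J=\min\left\{gT,\left\lfloor\frac{L}{10\log m}\right\rfloor\right\}\ \ge\ \min\left\{\frac{nT}{2m},\frac{L}{20\log m}\right\}.$$

Then $\|c\|_\infty\le2^L$, and (3.1) shows that $Jt/10$ is at least (1.3). □

On a binary linear problem, the scaling algorithm of [4] asks at a point $x$ for some $y\in S$ with $c^T(x-y)>\delta\|x-y\|_1$. It halves $\delta$ if there is none. Geometric scaling [6, 15, 19] makes the same request. Its maximum-ratio variant answers with a point that maximizes the ratio of the two sides.

**Corollary 5.1** *For sufficiently large $m$, $n\ge m$ and $L\ge1$, there is an instance of (1.1) with $c\in\mathbb Z^n$ and $\|c\|_\infty\le2^L$ on which scaling with maximum-ratio answers needs at least (1.3) augmentations to reach the optimum, for a suitable starting point and tie-breaking rule. If $L\ge10\log m$, no ties occur.*

*Proof* If $L\ge10\log m$, use the instance of Theorem 5.1 chosen in the preceding proof. Every successful request returns the successor in (5.2). Otherwise use the cube, and break ties in favor of adjacent vertices. □

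## 6 Conclusions

For linear objectives on 0/1-polytopes, we have determined the worst-case length of the greatest-improvement and $\ell_p$ steepest-edge paths up to a factor $m^{o(1)}$. The result holds simultaneously in the dimension, the sparsity and the size of the objective. In particular, the weakly and strongly polynomial bounds of [4] for the greedy algorithm both have the correct exponents, although the strongly polynomial bound can be lowered by almost a factor of $\log^2m$.

We have not determined the subpolynomial factor. Our upper bound on it comes from a limitation of locally decodable codes, and our lower bound from a construction of such codes. The gap resembles the one that is open in coding theory; see [7] for the geometric side of that problem. We also leave open whether almost quadratic runs occur on 0/1-polytopes with polynomially many facets.

## References

1. Behrend, F.A.: On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA 32, 331–332 (1946)
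2. Black, A.E.: Monotone diameters of lattice polytopes. arXiv:2609.08647 (2026)
3. Black, A.E., De Loera, J.A., Kafer, S., Sanità, L.: On the simplex method for 0/1 polytopes. arXiv:2111.14050 (2021)
4. Chubanov, S.: A scaling algorithm for optimizing arbitrary functions over vertices of polytopes. Math. Program. 190, 89–102 (2021)
5. De Loera, J.A., Kafer, S., Sanità, L.: Pivot rules for circuit-augmentation algorithms in linear optimization. SIAM J. Optim. 32, 2156–2179 (2022)
6. Deza, A., Pokutta, S., Pournin, L.: The complexity of geometric scaling. arXiv:2205.04063 (2022)
7. Dvir, Z.: Incidence theorems and their applications. Found. Trends Theor. Comput. Sci. 6, 257–393 (2012)
8. Dvir, Z., Gopalan, P., Yekhanin, S.: Matching vector codes. SIAM J. Comput. 40, 1154–1178 (2011)
9. Efremenko, K.: 3-query locally decodable codes of subexponential length. SIAM J. Comput. 41, 1694–1703 (2012)
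10. Frank, A., Tardos, É.: An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica 7, 49–65 (1987)
11. Goldfarb, D., Sit, W.Y.: Worst case behavior of the steepest edge simplex method. Discrete Appl. Math. 1, 277–285 (1979)
12. Jeroslow, R.G.: The simplex algorithm with the pivot rule of maximizing criterion improvement. Discrete Math. 4, 367–377 (1973)
13. Katz, J., Trevisan, L.: On the efficiency of local decoding procedures for error-correcting codes. In: Proc. STOC 2000, pp. 80–86 (2000)
14. Kitahara, T., Mizuno, S.: A bound for the number of different basic solutions generated by the simplex method. Math. Program. 137, 579–586 (2013)
15. Le Bodic, P., Pavelka, J.W., Pfetsch, M.E., Pokutta, S.: Solving MIPs via scaling-based augmentation. Discrete Optim. 27, 1–25 (2018)
16. Mitzenmacher, M., Upfal, E.: Probability and Computing. Cambridge University Press (2005)
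17. Naddef, D.: The Hirsch conjecture is true for (0,1)-polytopes. Math. Program. 45, 109–110 (1989)
18. Radzik, T.: Fractional combinatorial optimization. In: Handbook of Combinatorial Optimization, vol. 1, pp. 429–478. Kluwer (1998)
19. Schulz, A.S., Weismantel, R.: The complexity of generic primal algorithms for solving general integer programs. Math. Oper. Res. 27, 681–692 (2002)
20. Schulz, A.S., Weismantel, R., Ziegler, G.M.: 0/1-integer programming: optimization and augmentation are equivalent. In: Proc. ESA 1995, pp. 473–483 (1995)
21. Yekhanin, S.: Towards 3-query locally decodable codes of subexponential length. J. ACM 55, Article 1 (2008)
22. Yuan, C., Guo, Q., Kan, H.: A novel elementary construction of matching vectors. Inf. Process. Lett. 112, 494–496 (2012)
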